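\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\al}{\alpha^{(\ell)}}
\newcommand{\be}{\beta^{(\ell)}}

\begin{document}
\title{\huge A Short Proof of the Concentration Theorem for Node-Based Verification-Based Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the concentration theorem of Eftekhari, Heidarzadeh, Banihashemi and Lambadaris for node-based verification-based (NB-VB) recovery in compressed sensing. The theorem says that the fraction of unverified messages is exponentially concentrated around its mean, and that this mean is within $O(1/n)$ of the cycle-free value, where $n$ is the signal dimension. We obtain both claims from one inequality for a moment generating function. The inequality needs only the independence of disjoint neighborhoods and one double count. In contrast to the standard proof, there is no martingale, no separate analysis of the mean, and no passage through multigraphs. The proof is self-contained, gives explicit constants, and is valid for every $n$.
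\end{abstract}

\section{Introduction}
The aim of noiseless compressed sensing is to reconstruct a sparse vector in $\mathbb{R}^n$ from $m<n$ linear measurements. If the measurements are described by a sparse bipartite graph, the \emph{sensing graph}, one can use the low-complexity \emph{verification-based} (VB) algorithms of \cite{LM05,SBB06}. These algorithms fix the values of more and more signal elements as the iterations proceed. In their \emph{node-based} (NB) form, a signal element reports the same state to all of its neighbors.

Authors in \cite{EHBL,EHBLlong} developed a density evolution analysis for NB-VB algorithms. The analysis is carried out on a tree. Its relevance to finite sensing graphs rests on a concentration theorem \cite[Theorem~1]{EHBL}, by which a random instance performs almost as the tree predicts, except with exponentially small probability. In this paper, we prove that theorem in full by an elementary argument.\footnote{The recursion that evaluates the prediction of the tree is a separate part of \cite{EHBL}. It is neither needed nor discussed here.}

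\section{Previous Works and Motivation}
\label{previous}
The standard proof of such theorems is that of Richardson and Urbanke \cite{RU01}; see \cite{RS} for an exposition and \cite{EHBLlong} for its adaptation to NB-VB algorithms. It works in the configuration model, where the graph is a random matching of sockets, and has three steps: 1) the edges and then the inputs are exposed one at a time, and the increments of the resulting martingale are bounded by coupling conditioned matchings; 2) Azuma's inequality is applied; and 3) the mean is located by a separate exploration of a neighborhood. The graphs of \cite{EHBL} have no parallel edges, which calls for a further step: 4) the estimates are conditioned on the graph being simple, an event whose probability must be bounded away from zero \cite{J14}. Steps 1 and 2 are often packaged as a general inequality for Lipschitz functions of a random matching \cite{W99}, \cite[Appendix~A]{BC}, and the route through this inequality and step 4 remains in current use \cite[Lemma~4.8]{LL26}.

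That route does not exploit the fact that, in a biregular graph, all tree-like neighborhoods of variable nodes look alike. Because of this fact, the choice of the graph can bias the performance only through short cycles. It is thus natural to condition on the graph and discard the nodes near short cycles, as in the study of local algorithms \cite{HW}. Markov's inequality for the number of discarded nodes, however, does not give an exponentially small failure probability. Our observation is that the usual count showing that a given node is unlikely to be near a short cycle still works when each graph is \emph{weighted by its moment generating function}. This weighted count is all that we need to know about the random graph.

The tools we combine are classical. Bounding the derivative of a moment generating function is the approach of Stein's method to concentration, due to Rai\v{c} \cite{R07} and Chatterjee \cite{C07}. Removing the summands that depend on a given one is its usual treatment of local dependence; see \cite[Section~4.2]{BRW}. Destroying short cycles by exchanging edges is the switching method; see \cite{MWW}. The closest combinations of these tools that we know of are \cite{Cook,CGJ}, which prove concentration for edge counts and related statistics of uniform regular digraphs and graphs. No result of these works is assumed below.

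\section{Background}
\subsection{Ensembles of Sensing Graphs and Inputs}
Let $V$ be a set of $n$ \emph{variable nodes} and $C$ a set of $m=nd_v/d_c$ \emph{check nodes}. The graph $G$ is drawn uniformly from the bipartite graphs on $V\cup C$, without parallel edges, in which variable nodes have degree $d_v$ and check nodes have degree $d_c$. We assume only that such a graph exists. Given $G$, its edges receive i.i.d.\ non-zero weights $w_{cv}$ with distribution $f$. This defines the ensemble $\mathcal{W}^n_f(d_v,d_c)$.

The signal $(x_v)_{v\in V}$ is independent of the weighted graph. Its elements are i.i.d., each drawn from a distribution $g$ with probability $\alpha$ and equal to zero otherwise. This defines the ensemble $\mathcal{V}^n_g(\alpha)$. Check node $c$ holds the measurement $y_c=\sum_{u\sim c}w_{cu}x_u$, where $\sim$ denotes adjacency.

\subsection{VB Algorithms and Verification Rules}
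We recall the message-passing algorithms LM and SBB of \cite[Section~IV]{EHBL}. A variable node $v$ sends the same pair $(s_v,\hat{x}_v)$ along all its edges. The pair is $(0,0)$ while $v$ is unverified, and is permanently $(1,z)$ once $v$ is verified with value $z$. In a \emph{round}, each variable node $v$ receives from each check node $c\sim v$ the pair
\[
\Big(d_c-\sum_{u\sim c}s_u,\ \ \frac{1}{w_{cv}}\Big(y_c-\sum_{u\sim c}s_uw_{cu}\hat{x}_u\Big)\Big),
\]
and then updates its own message. An iteration has two rounds. An unverified node is verified with value $z$ in the following cases.
\begin{itemize}
\item First round: it receives $(1,z)$ or, for SBB only, it receives two pairs with second coordinate $z$.\footnote{If several values qualify, take the smallest. In \cite{EHBL} this event is assumed to have probability zero. We need no assumption on false verification.}
\item Second round: it receives a pair with second coordinate $z=0$.
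\end{itemize}

\section{Locality of the Recovery Algorithms}
\label{locality}
Fix an iteration $\ell$, and let $X_v$ be the indicator that $v$ is unverified at that iteration. At most $2\ell+2$ rounds have been performed by then, even if the initialization is counted as an iteration. Put
\[
r=4\ell+4,\qquad D=\max(d_v,d_c,2)^{r+3},\qquad K=4D^2 .
\]
The \emph{neighborhood} $\N_v$ of $v\in V$ is the subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$. We use the following two properties.
\begin{itemize}
\item[(P1)] $X_v$ is a fixed function of $\N_v$ and of the weights and signal elements in $\N_v$. The function does not depend on the labels of the nodes.
\item[(P2)] At most $D$ nodes lie within distance $r+1$ of any given node, and at most $D$ edges touch these nodes. In particular, each neighborhood has at most $D$ nodes, and each node lies in at most $D$ neighborhoods.
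\end{itemize}
For (P1), note that a round computes the new message of $v$, without using labels, from the old messages, weights and signal elements within distance $2$ of $v$. By induction, the message after $j$ rounds depends only on what lies within distance $2j$. Property (P2) follows from $d(1+d+\dots+d^{r+1})\le d^{r+3}$ for $d\geq 2$.

\section{Asymptotic Analysis Framework}
\subsection{Concentration and Convergence to Cycle-Free Case}
Every variable node sends $d_v$ copies of one message, so the fraction of variable-to-check messages with unverified status is
\[
\be=\frac1n\sum_{v\in V}X_v .
\]
By biregularity, a neighborhood without cycles is always the same rooted tree. The \emph{cycle-free value} $\al$ is the expectation of $X_v$ on this tree, over the weights and the signal.\footnote{In \cite{EHBL}, the tree has depth ``at least $2\ell$''. All depths that are large enough to determine the message give the same value. One could instead define $\al$ as the ensemble average of $X_v$ given that a shallower neighborhood of $v$ is a tree. That condition fails with probability at most $K/n$, by \eqref{cycles} with $t=0$. Since $\E[X_v]=\E[\be]$ by symmetry, Theorem~\ref{main} holds under this reading too.} Thus, by (P1),
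\begin{equation}
\label{tree}
\E[X_v\mid G]=\al\quad\text{whenever $\N_v$ is a tree.}
\end{equation}

The following is Theorem~1 of \cite{EHBL}, with explicit constants.

\begin{theorem}
\label{main}
Draw the weighted graph from $\mathcal{W}^n_f(d_v,d_c)$ and the signal from $\mathcal{V}^n_g(\alpha)$. Let $\mu=64K$ and $\eta=K$, which depend only on $d_v$, $d_c$ and $\ell$. Then (i) for every $\epsilon>0$,
\begin{equation}
\label{conc}
\Pr\Big[\big|\be-\E[\be]\big|>\epsilon/2\Big]\le 2e^{-\epsilon^2n/\mu},
\end{equation}
and (ii) for every $\epsilon>0$ and $n>2\eta/\epsilon$,
\begin{equation}
\label{mean}
\big|\E[\be]-\al\big|<\epsilon/2 .
\end{equation}
\end{theorem}

\subsection{One Inequality for Both Claims}
We center at the cycle-free value, and define
\[
S=\sum_{v\in V}\big(X_v-\al\big)=n\big(\be-\al\big),\quad M(t)=\E\big[e^{tS}\big].
\]

\begin{lemma}
\label{key}
For every real $t$,
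\[
|M'(t)|\le K\big(1+n|t|\big)M(t).
\]
\end{lemma}

\begin{proof}
Since $|S|\le n$, we have $|M'(t)|\le nM(t)$, which settles the case $|t|\ge 1/K$. Let $|t|<1/K$. Fix $v\in V$, and write
\[
M_G=\E\big[e^{tS}\mid G\big],\qquad A_G=\E\big[(X_v-\al)e^{tS}\mid G\big].
\]
As $M'(t)=\sum_v\E[(X_v-\al)e^{tS}]$ and $G$ is uniform, it suffices to prove
\begin{equation}
\label{goal}
\sum_G|A_G|\le\Big(K|t|+\frac Kn\Big)\sum_GM_G .
\end{equation}

\emph{Graphs in which $\N_v$ is a tree.} Let $R$ be the sum of $X_u-\al$ over those $u$ for which $\N_u$ shares a node with $\N_v$. By (P2), $|R|\le D^2$. Given $G$, the variables $X_v$ and $S-R$ depend on disjoint sets of weights and signal elements, and are therefore independent. By \eqref{tree}, $\E[(X_v-\al)e^{t(S-R)}\mid G]=0$. Subtracting this from $A_G$ gives
\[
A_G=\E\big[(X_v-\al)(1-e^{-tR})e^{tS}\mid G\big].
\]
Since $|tR|\le 1$, we have $|1-e^{-tR}|\le2|tR|\le K|t|$. Hence $|A_G|\le K|t|M_G$.

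\emph{Graphs in which $\N_v$ has a cycle.} Let $\B$ be the set of these graphs. Since $|A_G|\le M_G$, inequality \eqref{goal} will follow from
\begin{equation}
\label{cycles}
\sum_{G\in\B}M_G\le\frac Kn\sum_GM_G .
\end{equation}
For each $G\in\B$, fix a breadth-first spanning tree of $\N_v$ rooted at $v$, and an edge $uc$ of $\N_v$ outside this tree. A \emph{switch} from $G$ chooses an edge $u'c'$ with both ends at distance more than $r+1$ from $v$, and makes the replacement
\[
uc,\ u'c'\ \longrightarrow\ uc',\ u'c\qquad(u,u'\in V,\ \ c,c'\in C).
\]
By the distance condition, neither new edge is in $G$. The degrees are preserved, so the resulting graph $G'$ is in the ensemble. We note three facts.
\begin{enumerate}
\item At least $nd_v-D\ge n-D$ switches start from each $G\in\B$, by (P2).
\item At most $D^2$ switches end at any $G'$. Indeed, the spanning tree survives, so $u$ and $c$ are still within distance $r$ of $v$ in $G'$. By (P2), there are at most $D$ possibilities for each of the edges $uc'$ and $u'c$. These two edges determine $G$ and the switch.
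\item Every switch has $M_G\le3M_{G'}$. To see this, use the same signal on both graphs, and let each weight stay with the variable end of its edge. Only the neighborhoods that contain $u$, $c$, $u'$ or $c'$ in $G$ can change. So $S$ changes by at most $4D$, and $e^{4D|t|}\le e<3$.
\end{enumerate}
Summing the third fact over all switches, we get
\[
(n-D)\sum_{G\in\B}M_G\le3D^2\sum_{G}M_G .
\]
Adding $D\sum_{G\in\B}M_G\le D\sum_GM_G$ and using $3D^2+D\le K$ gives \eqref{cycles}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
At $t=0$, Lemma~\ref{key} reads $|\E[S]|\le K$. That is, $|\E[\be]-\al|\le K/n$, which proves (ii).

Part (i) is now a Chernoff bound. Put $\sigma=\sqrt{Kn}$. Lemma~\ref{key} and the bound $|M'|\le nM$ give
\[
|(\ln M)'(t)|\le\min(K,n)+Kn|t|\le\sigma+\sigma^2|t| .
\]
Hence $|\E[S]|\le\sigma$ and, by integration, $\ln M(t)\le\sigma|t|+\sigma^2t^2/2$. For any constant $a$ with $|a|\le\sigma$, it follows that
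\[
\ln\E\big[e^{t(S-a)}\big]\le2\sigma|t|+\tfrac12\sigma^2t^2\le\tfrac23+2\sigma^2t^2,
\]
where we used $2y\le\frac23+\frac32y^2$. For $\lambda>0$, Markov's inequality with $t=\pm\lambda/(4\sigma^2)$, together with $e^{2/3}<2$, yields
\[
p:=\Pr\big[|S-a|>\lambda\big]\le4e^{-\lambda^2/(8\sigma^2)} .
\]
Since $p\le1$, we have $p\le\sqrt p\le2e^{-\lambda^2/(16\sigma^2)}$. Taking $a=\E[S]$ and $\lambda=\epsilon n/2$ proves (i).\hfill$\square$

\subsection{Consequences and Scope}
Taking $a=0$ in the last step gives, for all $n$ and all $\epsilon>0$,
\[
\Pr\Big[\big|\be-\al\big|>\epsilon/2\Big]\le2e^{-\epsilon^2n/\mu}.
\]
This is the combined estimate displayed after Theorem~1 in \cite{EHBL}, without the condition $n>2\eta/\epsilon$.

The recovery algorithm entered the proof only through (P1) and the bound $0\le X_v\le1$. The theorem therefore holds for any such local statistic. One example is the fraction of variable nodes that are both non-zero and unverified, which is the quantity tracked by the density evolution of \cite{EHBL,EHBLlong}. The proof also applies unchanged to the configuration model, if $G$ denotes the matching of sockets and a pair of parallel edges counts as a cycle.

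The four steps listed in Section~\ref{previous} can be avoided because of \eqref{tree}, which relies on biregularity. The martingale method also covers irregular ensembles. These are outside the theorem of \cite{EHBL}, and we make no claim about them.

\end{document}
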